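# Sharp lower bounds for computing multivariate isotonic regression by univariate isotonic regressions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multivariate isotonic regression, introduced by Sasabuchi, Inutsuka and Kulatunga [13], gives the maximum likelihood estimate of $k$ normal mean vectors of dimension $p$ under a partial order. In [14] the same authors reduced its computation to a sequence of univariate isotonic regressions, so that only the univariate routine needs to know the order. They proved that the maximum error decreases geometrically, at a rate independent of $k$ and of the order, when a constant $b$ determined by the covariance matrices is less than one. For variates with a common variance and a common correlation $\rho$, this means $\rho>-(2p-3)^{-1}$.

Convergence on a fixed problem does not need this condition; see Nomakuchi and Shi [11] for $p=2$ and Tseng [15] for block coordinate descent in general. Hansohm and Hu [5] gave another convergent algorithm. One may therefore hope to improve both the rate and the range of the uniform bound, for instance by over-relaxation, by momentum, or by solving linear equations on the level sets which the routine returns.

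The purpose of this paper is to find the limits of all algorithms which have access to the order only through the univariate routine. We allow randomization, calls with arbitrary data and weights, and any fixed number of simultaneous calls in each round. The covariance matrices are multiples of one irreducible matrix $\Lambda$, and the worst case is taken over all $k$ and all partial orders.

With at least $p$ calls per round, the best factor by which $N$ rounds can reduce the error in a scaled maximum norm is exactly $\min(1,\beta)^N$. Here $\beta\le b$ is the spectral radius of the matrix of absolute partial regression coefficients. For $p=2$ it follows that the algorithm of [14] is optimal to within one call. In the equicorrelated case it follows that no algorithm of this kind converges uniformly when $\rho\le-(2p-3)^{-1}$. In the least squares norm a better rate is possible, and for $p=2$ the best factor is exactly $\{|\rho|/(1+\sqrt{1-\rho^2})\}^N$.

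The closest lower bounds concern other oracles: gradients and proximal maps of general convex functions (Nesterov [9], Woodworth and Srebro [16]), general contractions (Park and Ryu [12]; see also [17]), and Bellman operators under a linear span restriction on the algorithm (Goyal and Grand-Clément [4], Lee and Ryu [6]). We borrow from this literature the idea of a chain along which each round advances one step. Those results do not apply here, because the objective is known and the unknown map must be an isotonic regression, which can carry information across the whole ordered set in one call. We know of no earlier lower bound in the present setting.

Section 2 gives the definitions and the upper bounds. In section 3 we construct orders about which one call reveals little. The two lower bounds are proved in sections 4 and 5.

## 2 Definitions and basic theorems

Let $K$ be a set of $k$ points with a partial order $\ll$. A $p\times k$ matrix $\theta$, with columns $\theta_\nu$ and entries $\theta_{i\nu}$, is *isotonic* if $\theta_\mu\le\theta_\nu$ componentwise whenever $\mu\ll\nu$. Fix a positive definite matrix $\Lambda$ and put $A=\Lambda^{-1}$. The covariance matrix at $\nu$ is $\Lambda/w_\nu$, where $w_\nu>0$. Write

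$$\langle\theta,\xi\rangle=\sum_\nu w_\nu\theta_\nu'A\xi_\nu,\qquad \|\theta\|_\Lambda^2=\langle\theta,\theta\rangle .$$

DEFINITION 2.1. The *multivariate isotonic regression* $\hat\theta$ of $x$ is the isotonic matrix minimizing $\|x-\theta\|_\Lambda$. For $p=1$ it is called the *univariate isotonic regression* with weights $w$.

By [14, Theorem 2.2], an isotonic $\theta$ equals $\hat\theta$ if and only if

$$\langle\theta-x,\xi\rangle\ge0\ \text{ for every isotonic }\xi,\ \text{ with equality for }\xi=\theta. \tag{2.1}$$

DEFINITION 2.2. A *problem* consists of $K,\ll,w,x$ and a starting matrix $\theta^{(0)}$. An *$(N,q)$-algorithm* is given $\Lambda$ and all of the problem except $\ll$. In each of $N$ rounds it makes at most $q$ simultaneous *calls*. A call specifies data $y$ and positive weights $v$ on $K$, and returns their univariate isotonic regression. Finally the algorithm outputs a matrix $\tilde\theta$, which need not be isotonic. The calls and the output may depend in any measurable way on the answers of earlier rounds and on random numbers.

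We assume that $p\ge2$ and that $\Lambda$ is *irreducible*, that is, no permutation of the variates makes it block diagonal. Otherwise the problem splits into smaller ones. Put

$$G=\operatorname{diag}(A)^{-1}A,\qquad R=(r_{ij})=I-G .$$

Then $r_{ii}=0$, and the other $r_{ij}$ are the coefficients of the linear regression of the $i$-th variate on the rest. Let $\beta>0$ be the Perron root of $(|r_{ij}|)$, with positive eigenvector $u$, and define

$$\|\theta\|=\max_{i,\nu}|\theta_{i\nu}|/u_i .$$

The constant of [14] is $b=\max_i\{(p-1)\sum_jr_{ij}^2\}^{1/2}$, so that $\beta\le\max_i\sum_j|r_{ij}|\le b$. In the *equicorrelated case*, where the variates have a common variance and a common correlation $\rho\ne0$, we take $u=\mathbf 1=(1,\dots,1)'$ and have

$$\beta=b=\frac{(p-1)|\rho|}{1+(p-2)\rho}. \tag{2.2}$$

Let $\Pi$ replace each row of a matrix by its univariate isotonic regression with weights $w$, and put

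$$T\theta=\Pi(Gx+R\theta).$$

The $i$-th row of $T\theta$ minimizes the loss when the other rows of $\theta$ are held fixed. The algorithm of [14] makes these replacements cyclically, one call at a time, whereas $T$ makes all of them in one round.

The next two theorems are essentially known. The first follows the argument of [14, section 4]. The second concerns the Peaceman–Rachford method (Lions and Mercier [7]), whose rate is due to Giselsson and Boyd [3]. We include proofs because the constants matter.

THEOREM 2.1. *If $\beta<1$, then*

$$\|T^N\theta^{(0)}-\hat\theta\|\le\beta^N\|\theta^{(0)}-\hat\theta\|\le\frac{\beta^N}{1-\beta}\|T\theta^{(0)}-\theta^{(0)}\| .$$

*The cyclic algorithm satisfies the same bounds after $(p-1)N+1$ calls.*

PROOF. Univariate isotonic regression does not increase distances in the maximum norm [13, Lemma 4.1 (ii)]. Hence $\|T\theta-T\xi\|\le\beta\|\theta-\xi\|$, for any value of $\beta$. Together with $T\hat\theta=\hat\theta$, this gives both inequalities. By induction, the row computed at the $s$-th call of the cyclic algorithm has scaled error at most $\beta^{\lceil s/(p-1)\rceil}\|\theta^{(0)}-\hat\theta\|$. This gives the last assertion. □

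THEOREM 2.2. *Let $p=2$, let $\rho$ be the correlation, and put $\omega=|\rho|/(1+\sqrt{1-\rho^2})$. There is a deterministic $(N,2)$-algorithm satisfying*

$$\|\tilde\theta-\hat\theta\|_\Lambda\le\omega^N\|\theta^{(0)}-\hat\theta\|_\Lambda .$$

PROOF. Rescale the variates to unit variances and put $\tau=\sqrt{1-\rho^2}$. In one round we pass from $\theta$ to the matrix $\theta^+$ defined by

$$y=\theta-\tau A(\theta-x),\qquad \theta^++\tau A(\theta^+-x)=2\Pi y-y .$$

By (2.1), $\hat\theta$ is a fixed point. The reflection $2\Pi-I$ is nonexpansive in the norm $|\xi|=(\sum w_\nu\xi_\nu'\xi_\nu)^{1/2}$, so

$$|(I+\tau A)(\theta^+-\hat\theta)|\le|(I-\tau A)(\theta-\hat\theta)| .$$

The Cayley–Hamilton theorem gives $(I\pm\tau A)^2=2(1\pm\tau)A$. Since $(1-\tau)/(1+\tau)=\omega^2$, we obtain $\|\theta^+-\hat\theta\|_\Lambda\le\omega\|\theta-\hat\theta\|_\Lambda$. □

We shall remove unequal weights by *replication*. Rational weights may be scaled to integers. Replace each point $\nu$ by $w_\nu$ mutually incomparable copies of weight one, which inherit its data, its starting value and its relations to other points. By uniqueness, the new $\hat\theta$ and $T\theta^{(0)}$ are constant on the copies of each point, and hence are the replicates of the old ones. Replication preserves both norms. Averaging an output over the copies of each point increases neither of its errors.

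## 3 Univariate isotonic regression on layered orders

DEFINITION 3.1. Let $K$ be partitioned into *blocks* $I_0,\dots,I_n$ and sets of *links* $B_1,\dots,B_n$. A block is called even or odd according to its index. An order is *layered* if it is generated by relations of the following kinds.

(a) Acyclic relations inside each block.

(b) Relations between points of $B_t$ and points of $I_{t-1}\cup I_t$. In each of these the link lies above a point of the odd block or below a point of the even block.

(c) All the relations $\mu\ll\nu$ with $\mu$ in an odd block and $\nu$ in an even block.

The *local order* on $K_t=B_t\cup I_t\cup B_{t+1}$, where $B_0=B_{n+1}=\emptyset$, is generated by those relations (a) and (b) which involve a point of $I_t$.

These relations contain no cycle. The relations (c) will be inactive in our multivariate problems. Their role is to stop a univariate regression from passing information along the chain.

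LEMMA 3.1. *Fix the blocks and links. For a layered order, the univariate isotonic regression $\hat y$ of $y$ with weights $v$ is determined by $y$, $v$ and the regressions $\hat y_t$ of the restrictions of $(y,v)$ to the local orders $K_t$.*

PROOF. We first recall a standard fact about any partial order. By (2.1), $\sum_{\nu\in U}v_\nu(y_\nu-\hat y_\nu)\le0$ for every upper set $U$. Equality holds for $U_c=\{\hat y>c\}$, since $\hat y$ stays isotonic when a small constant of either sign is added on $U_c$. Hence

$$\sum_{\nu\in U}v_\nu(y_\nu-c)\le\sum_{\nu\in U}v_\nu(\hat y_\nu-c)\le\sum_{\nu\in U_c}v_\nu(y_\nu-c).$$

Thus $U_c$ maximizes the left side among upper sets, and every maximizer contains $U_c$.

By (c), an upper set of a layered order either avoids all odd blocks or contains the union $K^+$ of the even blocks. The sets $K_t$ with $t$ even are disjoint, and the upper sets of the first kind are exactly the unions of local upper sets of these $K_t$. Likewise, those of the second kind are exactly the unions of $K^+$ with local upper sets of the disjoint sets $K_t$, $t$ odd. The smallest maximizers within the two kinds are therefore

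$$\bigcup_{t\text{ even}}\{\hat y_t>c\}\qquad\text{and}\qquad K^+\cup\bigcup_{t\text{ odd}}\{\hat y_t>c\}.$$

The set $U_c$ is the one with the larger sum or, in case of a tie, the one with fewer points. The sets $U_c$ determine $\hat y$. □

LEMMA 3.2. *Fix a set of $M$ points, a replicate of it, and data and weights on the replicate. As the order on the $M$ points varies, the univariate isotonic regression takes at most $(2M)^{2M}$ values.*

PROOF. Record the minimum and the maximum of the regression over the copies of each point. These $2M$ numbers can be ranked, with ties, in at most $(2M)^{2M}$ ways. The ranking determines the orders for which the vector is isotonic. If two orders give the same ranking, each of the two regressions is feasible for the other order. Their losses are then equal, and they coincide by uniqueness. □

The next lemma is a form of the pointer chasing bound of Nisan and Wigderson [10]. Its proof adapts the density restoring argument used by Mao, Yang and Zhang [8].

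Let $Z$ be a finite set, and let $f_0,\dots,f_N$ be independent uniformly distributed maps from $Z$ to $Z$. Fix $z_0\in Z$ and put $z_{t+1}=f_t(z_t)$.

LEMMA 3.3. *Suppose that in each of $N$ rounds one message is published for every $t$. The message for $t$ is a function of $f_t$ and of the messages of earlier rounds, and given the latter it has at most $e^C$ possible values. If the messages determine a set $W\subset Z$ with $|W|\le s$, then*

$$\Pr(z_{N+1}\in W)\le 8(N^2C+s)/|Z| .$$

PROOF. Let $\mathcal F_t$ be the set of values of $f_t$ consistent with all that has been published. We also keep a set $S_t\subset Z$, initially empty, on which all members of $\mathcal F_t$ agree.

After each round we publish extra information for each $t$. Suppose there are $z\notin S_t$ and $z^*\in Z$ such that a proportion $\pi>8/|Z|$ of the maps in $\mathcal F_t$ send $z$ to $z^*$. Take the first such pair, publish whether $f_t(z)=z^*$, and add $z$ to $S_t$ if it does. Repeat until there is no such pair. This terminates, because each step enlarges $S_t$ or shrinks $\mathcal F_t$.

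Every published item depends only on one map and on the past. Hence the maps $f_t$ are at all times conditionally independent and uniform on the sets $\mathcal F_t$. Consider

$$\Phi_t=|S_t|+(|Z|-|S_t|)\log|Z|-\log|\mathcal F_t| .$$

It starts at zero and is always at least $|S_t|$. The message for $t$ increases it in expectation by the conditional entropy of that message, which is at most $C$. An extra step changes it in expectation by

$$\pi\{1-\log(\pi|Z|)\}-(1-\pi)\log(1-\pi)\le\pi(2-\log8)<0 .$$

So the set $S_t^{(r)}$ obtained after round $r$ and its extra steps satisfies $\mathbb E|S_t^{(r)}|\le rC$.

Let $\Gamma_r$ be the event $z_r\notin S_r^{(r)}$. The event $\Gamma_0$ is certain. For $1\le r\le N$, condition on everything published before round $r$ and on all maps except $f_{r-1}$. This determines $z_{r-1}$, the set $S_r^{(r)}$, and whether $\Gamma_{r-1}$ holds. On $\Gamma_{r-1}$, the point $z_r=f_{r-1}(z_{r-1})$ takes each value with conditional probability at most $8/|Z|$. Therefore

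$$\Pr(\Gamma_{r-1}\setminus\Gamma_r)\le8rC/|Z| .$$

Conditioning on everything published and on $f_0,\dots,f_{N-1}$, we get in the same way $\Pr(\Gamma_N,\ z_{N+1}\in W)\le8s/|Z|$. Adding these bounds proves the lemma. □

THEOREM 3.1. *Consider a layered order with $|K_t|\le M$ for all $t$. Suppose that the relations (a) of $N+1$ distinct blocks are functions of $f_0,\dots,f_N$, respectively, and that the rest of the problem is fixed. Let an $(N,q)$-algorithm be run on this problem or on a fixed replicate of it. If its output determines a set $W\subset Z$ with $|W|\le s$, then*

$$\Pr(z_{N+1}\in W)\le\frac{16qN^2M\log(2M)+8s}{|Z|}.$$

PROOF. Fix the random numbers of the algorithm. In each round, let the message for a map consist of the $q$ local regressions belonging to its block. By Lemma 3.1 these messages determine all answers, and hence the later calls and the output. By Lemma 3.2 we may apply Lemma 3.3 with $C=2qM\log(2M)$. □

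## 4 Lower bound in the maximum norm

Put $c_\Lambda=\{2+(1+\beta)\|G^{-1}\|\}^{-1}$, where $\|G^{-1}\|$ is the operator norm induced by $\|\cdot\|$.

THEOREM 4.1. *Let $\Lambda$ be irreducible, let $N,q,J$ be positive integers, and let $0<\varepsilon<1$. For every $(N,q)$-algorithm there is a problem, with $x\neq0$ and an isotonic $\theta^{(0)}\ne\hat\theta$, on which with probability at least $1-\varepsilon$*

$$\|\tilde\theta-\hat\theta\|\ge(1-\varepsilon)\min(1,\beta)^N\,\|\theta^{(0)}-\hat\theta\|, \tag{4.1}$$

$$\|\tilde\theta-\hat\theta\|\ge(1-\varepsilon)\beta^N(1+\beta+\dots+\beta^{J-1})\,\|T\theta^{(0)}-\theta^{(0)}\|, \tag{4.2}$$

$$\|\tilde\theta-\hat\theta\|\ge(1-\varepsilon)c_\Lambda\min(1,\beta)^N\,\|x\| . \tag{4.3}$$

*The problem can be chosen with $k\le C(J+N)qN^2\log^3(2qN)$, where $C$ depends only on $p$ and $\varepsilon$. Without this bound on $k$, it can be chosen with all $w_\nu=1$.*

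PROOF. We construct a problem whose solution evaluates $f_0,\dots,f_N$ in succession, the size of the signal being multiplied by $\beta$ from each map to the next. After dividing the $i$-th variate by $u_i$, we may assume that $u=\mathbf 1$, so that $\sum_j|r_{ij}|=\beta$ for all $i$.

Put $n=J+N$. Let $\delta_t=1$ for $1\le t\le J$ and $\delta_t=0$ for $t>J$, and define

$$a_0=0,\qquad a_t=\beta a_{t-1}+\delta_t,\qquad a=\max_{t\le n}a_t,\qquad c_t=(-1)^t2a .$$

Then $a\ge1$ and

$$a_n=\beta^N(1+\beta+\dots+\beta^{J-1})=\min(1,\beta)^Na . \tag{4.4}$$

Let $Z=\{-1,1\}^{2d}$. A *literal* $\ell$ is a coordinate function on $Z$ or its negative. Let $g_t$ be the identity for $t<J$ and $f_{t-J}$ for $J\le t\le n$. Put $\zeta_0=z_0$ and $\zeta_{t+1}=g_t(\zeta_t)$. Thus $\zeta_t=z_0$ for $t\le J$, and $\zeta_{n+1}=z_{N+1}$.

*Step 1. The order.* We create the points of $I_0,B_1,I_1,\dots,I_n$ one at a time and assign to each a target vector $\theta^*_\nu$. A point may have some earlier points as its *parents*. A *constant point* has none. A *max point* is placed above its parents, and its target is their componentwise maximum. A *min point* is defined dually. Every max or min in the formulas below creates one point.

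The block $I_t$ begins with an input point $E_\ell$ for each literal, with target

$$\{c_t+a_t\ell(\zeta_t)\}\mathbf 1 . \tag{4.5}$$

For $t=0$ these are constant points. For $t\ge1$ they are obtained from the links as described below.

Regard $(c_t+a_t)\mathbf 1$ as true and $(c_t-a_t)\mathbf 1$ as false. Let $O=\min(E_\ell,E_{-\ell})$ for one fixed $\ell$; this point is false. For each $\alpha\in\{-1,1\}^d$, let $P_\alpha$ be the minimum of the $d$ inputs which express that the first half of $\zeta_t$ equals $\alpha$. Define $Q_\alpha$ likewise for the second half. Put

$$H_{\alpha\ell}=\max\bigl(\{O\}\cup\{Q_\sigma:\ell(g_t(\alpha,\sigma))=1\}\bigr),\qquad X_\ell=\max_\alpha\min(P_\alpha,H_{\alpha\ell}).$$

The target of $X_\ell$ is $\{c_t+a_t\ell(\zeta_{t+1})\}\mathbf 1$. This splitting of the argument into halves is a familiar device for circuits of unbounded fan-in (cf. Dančík [1]).

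For each $i$ choose $s_i\in\{-1,1\}^p$ with $r_{ij}s_{ij}=|r_{ij}|$ for all $j$. Complete the block with constant points $C_i^\pm$, whose targets are $c_t\mathbf 1\pm as_i$, and with

$$Y_{i\ell}=\max\{\min(X_\ell,C_i^+),\ \min(X_{-\ell},C_i^-)\}.$$

The target of $Y_{i\ell}$ is $c_t\mathbf 1+a_t\ell(\zeta_{t+1})s_i$. All entries of all targets in $I_t$ lie in $[c_t-a,c_t+a]$.

The set $B_t$ has a link $\nu=(t,i,\ell)$ for each $i$ and $\ell$. Its only parent is the point $\mu=Y_{i\ell}$ of $I_{t-1}$. It is placed above $\mu$ if $t$ is even and below $\mu$ if $t$ is odd. Its target agrees with that of $\mu$ except in row $i$, where

$$\theta^*_{i\nu}=c_t+\sum_jr_{ij}(\theta^*_{j\mu}-c_{t-1})+\delta_t\ell(z_0)=c_t+a_t\ell(\zeta_t). \tag{4.6}$$

The input $E_\ell$ of $I_t$ is the maximum of the $p$ links $(t,i,\ell)$ if $t$ is even, and their minimum if $t$ is odd. In row $i$ this extremum is attained at the $i$-th link, which proves (4.5).

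Finally add the relations (c). Each new point was related to earlier points in one direction only, so the relations inside a block are acyclic and the order is layered. The matrix $\theta^*$ is isotonic and satisfies (c) strictly. The only relations which depend on the maps are those between the points $H_{\alpha\ell}$ and their parents. Also $|K_t|=O(d2^d)$ for fixed $p$.

*Step 2. The data.* Let $h=(1+\beta)a$, and let $e_i$ be the $i$-th unit vector. At a constant point put $x_\nu=\theta^*_\nu$. At a max point of $I_t$ put $x_\nu=c_t\mathbf 1-hG^{-1}\mathbf 1$, and at a min point put $x_\nu=c_t\mathbf 1+hG^{-1}\mathbf 1$. At the link $(t,i,\ell)$ put

$$x_\nu=c_{t-1}(\mathbf 1-e_i)+c_te_i-G^{-1}\{(-1)^th(\mathbf 1-e_i)-\delta_t\ell(z_0)e_i\}.$$

These data do not depend on the maps, and $\|x\|\le a/c_\Lambda$.

Let $L_\nu(\xi)=(\xi-x_\nu)'A(\xi-x_\nu)$. The entries of its gradient at $\theta^*_\nu$ have the same signs as those of $G(\theta^*_\nu-x_\nu)$. Note that $\|G\phi\|\le h$ whenever $\|\phi\|\le a$. Hence the gradient is nonnegative at a max point and nonpositive at a min point. At the link $(t,i,\ell)$, its $i$-th entry vanishes by (4.6), and its other entries are zero or have the sign $(-1)^t$. In every case $\theta^*_\nu$ minimizes $L_\nu$ subject to the relations with its parents, when the parents are held at their targets.

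*Step 3. The weights.* Number the points $1,\dots,k$ in order of creation and put $w_\nu=\eta^\nu$. We claim that $\hat\theta\to\theta^*$ as $\eta\to0$.

Let $\bar\theta$ be the regression for the order generated by the parent relations alone. Suppose inductively that $\bar\theta_\mu\to\theta^*_\mu$ for all $\mu<\nu$. The values of $\bar\theta$ at the parents of $\nu$ confine $\bar\theta_\nu$ to an orthant with a convergent vertex, or leave it free if $\nu$ is a constant point. Let $\xi$ minimize $L_\nu$ on this set. By Step 2 and the continuity of projection, $\xi\to\theta^*_\nu$.

Compare $\bar\theta$ with the following matrix. Keep $\bar\theta$ before $\nu$ and put $\xi$ at $\nu$. Give each later point the maximum of its parents if it lies above them, their minimum if it lies below them, and its data if it has no parents. This matrix is feasible and stays bounded as $\eta\to0$. Hence

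$$(\bar\theta_\nu-\xi)'A(\bar\theta_\nu-\xi)\le L_\nu(\bar\theta_\nu)-L_\nu(\xi)=O(\eta),$$

which completes the induction. Since $\theta^*$ satisfies (c) strictly, $\bar\theta=\hat\theta$ for small $\eta$. The convergence is uniform over the finitely many choices of the maps.

*Step 4. The starting matrix.* Repeat the construction with every $\delta_t$, and hence every $a_t$, replaced by zero, keeping $a$, $c_t$, $h$ and the order. Call the resulting data $x^0$ and the resulting target $\theta^{(0)}$. True and false now coincide, so $\theta^{(0)}$ does not depend on the maps. It is isotonic, and

$$\|\theta^*-\theta^{(0)}\|=a,\qquad\|G(x-x^0)\|=1 .$$

By Steps 2 and 3, the regression $\hat\theta^0$ of $x^0$ tends to $\theta^{(0)}$. Since $\hat\theta^0=\Pi(Gx^0+R\hat\theta^0)$, we have

$$\|T\theta^{(0)}-\theta^{(0)}\|\le1+(1+\beta)\|\theta^{(0)}-\hat\theta^0\|=1+o(1).$$

In view of (4.4), we can therefore fix a rational $\eta$ so small that, for all maps, $\theta^{(0)}\neq\hat\theta$ and the inequality $\|\tilde\theta-\theta^*\|\ge a_n$ implies (4.1)–(4.3).

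*Step 5. The error.* Define $\tilde z\in Z$ from the output as follows. For each coordinate function $\ell$, let $\ell(\tilde z)=1$ if the first entry of $\tilde\theta$ at the point $X_\ell$ of $I_n$ exceeds $c_n$, and let $\ell(\tilde z)=-1$ otherwise. If $\tilde z\ne z_{N+1}$, then $\|\tilde\theta-\theta^*\|\ge a_n$. Theorem 3.1, with $W=\{\tilde z\}$ and $|Z|=4^d$, gives

$$\Pr(\tilde z=z_{N+1})=O(qN^2d^22^{-d}),$$

whatever the value of $\eta$. This is at most $\varepsilon$ for some $d$ with $2^d=O(qN^2\log^2(2qN))$. The number of points is $O(nd2^d)$, which gives the stated bound on $k$. Since the probability is an average over the maps, some fixed choice of the maps gives the required problem.

For unit weights, apply the same argument to the replicate, with the output averaged over copies. □

Combining Theorems 2.1 and 4.1, and letting $\varepsilon\to0$ and $J\to\infty$, we obtain the exact constants.

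COROLLARY 4.1. *Let $q\ge p$. The least $c$ for which some $(N,q)$-algorithm satisfies*

$$\mathbb E\|\tilde\theta-\hat\theta\|\le c\,\|\theta^{(0)}-\hat\theta\|$$

*on all problems is $\min(1,\beta)^N$. With $\|T\theta^{(0)}-\theta^{(0)}\|$ on the right, the least $c$ is $\beta^N/(1-\beta)$ if $\beta<1$, and there is no finite $c$ if $\beta\ge1$. The same holds if only problems with unit weights are considered.*

Thus, when $\beta<1$, the factor $\beta^N$ requires at least $N$ calls. For $p=2$ we have $\beta=|\rho|$, and the cyclic algorithm achieves this factor with $N+1$ calls.

COROLLARY 4.2. *In the equicorrelated case, consider all problems with unit weights and all $|x_{i\nu}|\le1$, and fix $q\ge p$.*

(i) *If $\rho>-(2p-3)^{-1}$, the least number of rounds which guarantees expected maximum error at most $\delta$ is $\log\delta/\log b+O(1)$ as $\delta\to0$.*

(ii) *If $-(p-1)^{-1}<\rho\le-(2p-3)^{-1}$, every $(N,q)$-algorithm has worst case expected maximum error at least $c_\Lambda$, however large $N$ and $q$ are.*

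PROOF. By (2.2) the two cases are $\beta=b<1$ and $\beta=b\ge1$. The lower bounds follow from (4.3), after scaling $x$ and $\theta^{(0)}$ in the construction so that $\|x\|=1$. For the upper bound, apply Theorem 2.1 with the starting matrix $0$, noting that $\|T0\|\le(1+\beta)\|x\|$. □

COROLLARY 4.3. *Let $\Lambda$ be irreducible. An algorithm which returns $\hat\theta$ with probability at least $2/3$ on every problem with $k$ points and arbitrary weights needs $\Omega(k^{1/3}/\log k)$ calls in the worst case.*

PROOF. Take $q=J=1$ and $\varepsilon=1/2$ in Theorem 4.1, and add isolated points to reach the given $k$. □

## 5 Lower bound in the least squares norm

The last block of the preceding construction has negligible weight, so the norm $\|\cdot\|_\Lambda$ calls for a different example. We hide a tree in a random layered graph, as in the streaming lower bounds of Feigenbaum et al. [2], and let the solution decrease geometrically along it.

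THEOREM 5.1. *Let $p=2$ and $\rho\ne0$, let $N,q$ be positive integers, and let $0<\varepsilon<1$. For every $(N,q)$-algorithm there is a problem with unit weights and $\theta^{(0)}\ne\hat\theta$ on which, with probability at least $1-\varepsilon$,*

$$\|\tilde\theta-\hat\theta\|_\Lambda\ge(1-\varepsilon)\,\omega^N\|\theta^{(0)}-\hat\theta\|_\Lambda .$$

*Hence the factor $\omega^N$ of Theorem 2.2 is the best possible for every $q\ge2$.*

PROOF. Rescale to unit variances. Take $\lambda$ with the sign of $\rho$ and $0<|\lambda|<\omega$. Since $|\rho|(\omega+\omega^{-1})=2$, the numbers

$$\eta=\frac{\rho(\lambda^{-1}+\lambda)-2}{2(1-\rho^2)},\qquad\gamma=\frac{\rho(\lambda^{-1}-\lambda)}{2(1-\rho^2)}$$

are positive, and $\eta/\gamma\to0$ as $|\lambda|\to\omega$. They satisfy

$$\frac{1-\rho\lambda}{1-\rho^2}=\gamma-\eta,\qquad\frac{1-\rho/\lambda}{1-\rho^2}=-(\gamma+\eta). \tag{5.1}$$

*Step 1. The problem.* Write $[m]=\{1,\dots,m\}$. Let $D=\lceil\log^2m\rceil$ and $Z=[m]\times[D]$, and let $g_t:Z\to[m]$ be the first coordinate of $f_t$.

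For $0\le t\le N$, the block $I_t$ consists of points $E_{tj}$ and $X_{tj}$, $j\in[m]$. For every $(j,l)\in Z$, place $X_{t,g_t(j,l)}$ above $E_{tj}$ if $\lambda^t>0$ and below it otherwise. For $1\le t\le N$, the set $B_t$ consists of links $V_{tj}$, $j\in[m]$. The link $V_{tj}$ is related to $X_{t-1,j}$ and $E_{tj}$ in the directions prescribed by (b). Adding (c) gives a layered order with $|K_t|\le4m$.

The weights are

$$w(E_{tj})=\eta D^{-t},\qquad w(V_{tj})=D^{-t},\qquad w(X_{tj})=\begin{cases}\eta D^{-t-1}&(t<N),\\ \gamma D^{-N-1}&(t=N).\end{cases}$$

The *working row* $i(t)$ of $I_t$ is 1 for even $t$ and 2 for odd $t$. Writing columns as functions of the point, we put

$$\theta^{(0)}(V_{tj})=(3,-3)',\qquad\theta^{(0)}(E_{tj})=3(-1)^t\mathbf 1,\qquad\theta^{(0)}(X_{tj})=3(-1)^t\mathbf 1+\operatorname{sgn}(\lambda^t)e_{i(t+1)} .$$

For a relation $\mu\ll\nu$ of kind (b) involving $I_t$, write $\nabla_{\mu\nu}\xi=\xi_{i(t)}(\nu)-\xi_{i(t)}(\mu)$. Define $x$ by requiring that, for every matrix $\xi$,

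$$\langle\theta^{(0)}-x,\xi\rangle=(\gamma+\eta)\Bigl\{\sum_{\text{(b)}}\nabla_{\mu\nu}\xi-\xi_1(E_{01})\Bigr\}. \tag{5.2}$$

None of $w,\theta^{(0)},x$ depends on the maps.

*Step 2. The solution.* Put $S_0=\{1\}$ and $S_{t+1}=g_t(S_t\times[D])$. Call the maps *regular* if $|S_t|=D^t$ for all $t\le N+1$. A union bound over collisions shows that regularity fails with probability at most $(N+1)D^{2N+2}/m$, which tends to zero as $m\to\infty$.

Assume regularity. Call $E_{tj}$, $V_{tj}$ and $X_{t-1,j}$ *active* if $j\in S_t$. Let $\phi$ vanish at inactive points, and at active points put

$$\phi(E_{tj})=\lambda^t\Lambda e_{i(t)},\qquad\phi(X_{tj})=\lambda^t\Lambda e_{i(t)},\qquad\phi(V_{tj})=\lambda^{t-1}e_{i(t-1)}+\lambda^te_{i(t)} .$$

The entries of $\phi$ are at most one in absolute value. We show that $\theta^*=\theta^{(0)}+\phi$ is the regression.

The entries of $\theta^*$ are at least 1 on even blocks and at most $-1$ on odd blocks, so (c) holds. Each relation (b) holds with equality in the working row and strictly in the other row. In a relation (a), if the point $E$ is active then so is the point $X$. Thus $\theta^*(X)-\theta^*(E)$ is either $\operatorname{sgn}(\lambda^t)e_{i(t+1)}$ or this vector plus $\lambda^t\Lambda e_{i(t)}$. In both cases each entry is zero or has the sign of $\lambda^t$. Hence $\theta^*$ is isotonic.

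By (5.1), an active link $V_{tj}$ contributes

$$D^{-t}\{(\gamma-\eta)\lambda^{t-1}\xi_{i(t-1)}(V_{tj})-(\gamma+\eta)\lambda^t\xi_{i(t)}(V_{tj})\}$$

to $\langle\phi,\xi\rangle$. An active point $\nu\in I_t$ contributes $w_\nu\lambda^t\xi_{i(t)}(\nu)$. In the contribution of the link, replace $V_{tj}$ by $X_{t-1,j}$ in the first term and by $E_{tj}$ in the second. The corrections are multiples of the corresponding $\nabla_{\mu\nu}\xi$, with coefficients at most $\gamma+\eta$ in absolute value. Adding (5.2) and using regularity, we obtain

$$\langle\theta^*-x,\xi\rangle=\sum_{\text{(b)}}h_{\mu\nu}\nabla_{\mu\nu}\xi+\gamma\sum_{t=0}^N\frac{\lambda^t}{D^{t+1}}\sum_{(j,l)\in S_t\times[D]}\{\xi_{i(t)}(X_{t,g_t(j,l)})-\xi_{i(t)}(E_{tj})\}$$

with all $h_{\mu\nu}\ge0$. The right side is nonnegative for isotonic $\xi$ and vanishes for $\xi=\theta^*$. By (2.1), $\theta^*=\hat\theta$.

The right side also vanishes for $\xi=\phi$. Subtracting (5.2) with $\xi=\phi$ gives

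$$\|\theta^*-\theta^{(0)}\|_\Lambda^2=\gamma+\eta . \tag{5.3}$$

*Step 3. The error.* Let $S=S_{N+1}$, and let $\lambda^N\psi_j$ be the entry of $\tilde\theta-\theta^{(0)}$ in row $i(N)$ at $X_{Nj}$. The variances are one, so $\xi'A\xi\ge\xi_i^2$ for every $\xi\in\mathbb R^2$. Hence

$$\|\tilde\theta-\theta^*\|_\Lambda^2\ge\gamma\lambda^{2N}\Delta,\qquad\Delta=D^{-N-1}\sum_j\{\psi_j-1_S(j)\}^2 .$$

Fix $0<\delta<1$. For large $m$, let $W_0$ consist of the $\lceil(1+\delta^{-2})D^{N+1}\rceil$ indices with the largest $\psi_j$, ties being broken by index. If some $j\notin W_0$ has $\psi_j>\delta$, the indices in $W_0\setminus S$ alone give $\Delta\ge1$. Otherwise every index in $S\setminus W_0$ contributes at least $(1-\delta)^2$ to the sum. In either case

$$\Delta\ge(1-\delta)^2\bigl(1-|S\cap W_0|/|S|\bigr).$$

Take $z_0=(1,l_0)$ with $l_0$ uniform on $[D]$ and independent of everything else. The problem does not involve $l_0$ or the second coordinates of the maps. Given $g_0,\dots,g_N$ and the output, the second coordinates of $z_0,\dots,z_N$ are therefore independent and uniform. For regular maps it follows that the first coordinate of $z_{N+1}$ is conditionally uniform on $S$.

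Apply Theorem 3.1 with $W=W_0\times[D]$ for each value of $l_0$, and average. This gives

$$\mathbb E\Bigl[1_{\text{regular}}\frac{|S\cap W_0|}{|S|}\Bigr]\le\frac{64qN^2\log(8m)}{D}+\frac{8|W_0|}{m}\longrightarrow0\qquad(m\to\infty).$$

By Markov's inequality and (5.3), for $m$ large enough independently of the algorithm, the maps are regular and

$$\|\tilde\theta-\theta^*\|_\Lambda^2\ge(1-\delta)^3\frac{\gamma}{\gamma+\eta}\,\lambda^{2N}\|\theta^{(0)}-\theta^*\|_\Lambda^2 \tag{5.4}$$

with probability at least $1-\varepsilon$. We choose $\lambda$ and $\delta$ at the outset so that the factor in (5.4) exceeds $(1-\varepsilon)^2\omega^{2N}$.

Finally, replace the weights by nearby rational numbers and replicate. Since Theorem 3.1 applies to any fixed replicate, (5.4) still holds for the averaged output, in the original norm and with the same probability bound. For each of the finitely many orders, the regression and the norm depend continuously on the weights. A sufficiently small perturbation therefore gives the inequality of the theorem. Averaging over the maps, we can fix one choice of them for which it holds with probability at least $1-\varepsilon$. □

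REMARK. The lower bounds concern the worst partial order and algorithms which see it only through the univariate routine. They say nothing about a prescribed order such as the simple order. They also require $k$ to be large compared with the number of calls. Indeed $k$ calls reveal the whole order, since the regression of the indicator of $\mu$ is positive exactly on $\{\nu:\mu\ll\nu\}$.

For $p\ge3$ and $\beta<1$, Corollary 4.1 determines the optimal number of rounds, but it determines the number of single calls only to within a factor of about $p-1$. We have not determined the optimal least squares rate for $p\ge3$.
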